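\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\diss}{\mathcal{D}}
\newcommand{\clade}{\mathcal{C}}
\newcommand{\br}{\Lambda^{\mathrm{b}}}
\newcommand{\unigr}{\Lambda^{\mathrm{ug}}}

\title{Two phase transitions for estimating the optimum of a heavy-tailed Ornstein--Uhlenbeck process on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

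\begin{abstract}
The optimum of a Gaussian Ornstein--Uhlenbeck process with selection strength $\alpha$ can be estimated at rate $\sqrt n$ from the $n$ tips of a Yule tree when the speciation rate $\lambda$ is below $2\alpha$, and not when it is above. This threshold is the same whether or not the tree is known. We ask what becomes of it when the trait evolves by heavy-tailed jumps, with stable index $p<2$. We show that it splits in two. If the tree is known, $\sqrt n$-consistency is possible if and only if $\lambda<2\alpha$, however heavy the tails. If only the tip values are known, it is possible if and only if $\lambda<p\alpha$. At $\lambda=2\alpha$ the optimal error on a known tree has exact order $n^{-1/2}(\log n)^{1/p}(\log\log n)^{1/p-1/2}$. More generally, on every ultrametric tree the optimal error agrees with the Gaussian one up to an explicit logarithmic factor, which cannot be improved. The upper bounds are attained by a new estimator that clips the contribution of each clade at a level determined by a flow on the tree.

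\paragraph{Keywords} Ornstein--Uhlenbeck, stable process, phase transition, phylogenetics, robust estimation, Fisher information.
\end{abstract}

\section{Introduction}

Related species have similar traits, so a large comparative data set may carry much less information than its size suggests. The usual model for a trait under stabilizing selection is the Ornstein--Uhlenbeck (OU) process on a phylogeny \cite{Hansen}. Each lineage is pulled with strength $\alpha$ towards an optimum $\mu$, and only the tips are observed. Ho and An\'e \cite{HoAne} showed that $\mu$ has no consistent estimator on trees of bounded height. An\'e, Ho and Roch \cite{AHR} treated unbounded heights. They expressed the variance of the maximum likelihood estimator (MLE) of $\mu$ as an effective resistance, and found that $\sqrt n$-consistency is lost once the growth rate of the tree exceeds $2\alpha$.

That theory concerns variances of linear estimators. Traits may also change in rare large bursts, which biologists model by L\'evy processes \cite{Landis}, including stable \cite{Elliot} and Cauchy \cite{Bastide} processes. Under stable noise there are no variances, and linear estimators need not be consistent on any tree. Two questions arise. Is the $2$ in $2\alpha$ the index of the Gaussian law, to be replaced when the tails are heavier? And is it worth knowing the tree? For Gaussian traits on a Yule tree the sample mean already has its transition at $2\alpha$ \cite{BS}, so there the tree does not move the threshold.

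\paragraph{Main results}
Let the noise be symmetric and stable with index $p\in(0,2)$. We prove that, on any known ultrametric tree, $\mu$ can be estimated as accurately as in the Gaussian model up to a logarithmic factor, and no more accurately (Theorem~\ref{thm:all}). Hence the consistency criterion and all the polynomial rates of \cite{AHR} remain valid, even when the trait has no mean. Under the growth conditions of \cite{AHR}, on either side of $2\alpha$, the logarithmic factor is absent (Theorem~\ref{thm:growth}). On the critical Yule tree the whole factor, which includes an iterated logarithm, is necessary (Theorem~\ref{thm:yule}).

These rates require the tree. For estimators that see only the tip values, the transition on a Yule tree occurs at speciation rate $p\alpha$ (Theorem~\ref{thm:free}). For rates in $[p\alpha,2\alpha)$, the optimum can therefore be estimated at rate $\sqrt n$ with the phylogeny and by no method without it.

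The results are stated in Section~\ref{sec:def}, and Section~\ref{sec:app} discusses their meaning for comparative studies. Proofs are in Sections~\ref{sec:known} and~\ref{sec:free}.

\paragraph{Related work}
The closest work is \cite{AHR}, from which we take the flow formalism and the notions of growth. Limit theorems for averages of a Gaussian OU process on a branching tree are due to Adamczak and Mi{\l}o\'s \cite{AM} and to Bartoszek and Sagitov \cite{BS}. Bartoszek \cite{Bar} added jumps of finite variance at speciation events, and found the transition for the sample mean at the same place. Stable limits occur in \cite{RSSZ}, where the branching is heavy-tailed and the motion is Gaussian. The papers \cite{Bastide,Elliot,Landis} develop methods for fitting jump models. We know of no earlier optimal rates for $\mu$ under infinite-variance noise on a tree.

Several ideas in the proofs have precedents. Clipping residuals goes back to Huber \cite{Huber}, and tuning the clipping level to the sample size to Catoni \cite{Catoni}. Applying a robust rule recursively along a tree is familiar from recursive majority \cite{Mossel}. Electrical networks were used for the reconstruction problem in \cite{EKPS}. Pemantle and Peres \cite{PP} showed how concave recursions on trees lead to nonlinear capacities, and we use this principle in Proposition~\ref{prop:info}. Our series law for Fisher information is derived from Stam's inequality \cite{Stam}. Other stable analogues of the Stam and de Bruijn relations, for modified information functionals, appear in \cite{Johnson,MZ,Toscani}. Finally, Lemma~\ref{lem:hide} says that a symmetric statistic cannot tell which of several similar observations has been moved. It is in the spirit of the work of Han and Niles-Weed on permutation mixtures \cite{HNW}.

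\section{Definitions and statements of results}
\label{sec:def}

\subsection{Model}

Let $\tree$ be a finite ultrametric tree with $n$ leaves and height $T$. The \emph{age} of a point is its distance to the leaves below it. Along each branch the trait follows
\[
dY_t=-\alpha(Y_t-\mu)\,dt+dL_t ,
\]
where $L$ is a symmetric L\'evy process with $\E e^{iuL_t}=e^{-t\Psi(u)}$. Distinct branches have independent noise, and the root value is stationary.

It is convenient to attach above the root an extra edge, the \emph{stem}, covering the ages $(T,\infty)$. Let $[\ell]$ be the set of edges ancestral to the leaf $\ell$, stem included, and let $(s_b,t_b)$ be the ages covered by the edge $b$. Solving the equation gives
\begin{equation}\label{eq:model}
Y_\ell=\mu+\sum_{b\in[\ell]}\xi_b,
\qquad
\E e^{iu\xi_b}=\exp\Big(-\int_{s_b}^{t_b}\Psi(ue^{-\alpha s})\,ds\Big),
\end{equation}
with independent $\xi_b$. We call $\xi_b$ the \emph{noise on $b$}, and use the same term for parts of edges. Fix $p\in(0,2)$ and put
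\[
m_b=e^{-p\alpha s_b}-e^{-p\alpha t_b},\qquad v_b=e^{-2\alpha s_b}-e^{-2\alpha t_b}.
\]
The \emph{stable model} is the case $\Psi(u)=p\alpha|u|^p$. There $\xi_b$ is distributed as $m_b^{1/p}\zeta$, where $\E e^{iu\zeta}=e^{-|u|^p}$. The constant $p\alpha$ only fixes the unit of the trait. Our upper bounds on a known tree need much less.

\begin{assumption}[Tails]\label{ass:tail}
There is $A<\infty$ such that $\Psi(u)\le A(|u|^p+u^2)$ for all $u$.
\end{assumption}

\noindent This holds whenever jumps larger than $x$ occur at rate $O(x^{-p})$ as $x\to\infty$. A Brownian component is allowed.

\paragraph{Accuracy of estimators}
We treat $\alpha$, $p$ and $A$ as known. Since moments may not exist, we measure accuracy by confidence intervals. Fix $\delta\in(0,1/2)$ and let
\[
R(\tree)=\inf\Big\{r:\ \sup_\mu\P_\mu[|\hat\mu-\mu|>r]\le\delta\ \text{ for some estimator }\hat\mu\Big\}.
\]
Constants $c,C$ are positive and may change from line to line. They may depend on $\alpha,p,A,\delta$ and, where these appear, on growth parameters.

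A bound $R\le C(\delta)r$ for every $\delta$ yields a single estimator with error $O_p(r)$, by a device from \cite{DLLO}. Take closed confidence intervals $B_j$ for $\delta=2^{-j}$, and pick a point in the first nonempty set $\bigcap_{i\ge j}B_i$.

\paragraph{The Gaussian benchmark}
A \emph{unit flow} is a probability vector $(\theta_\ell)$ on the leaves. For an edge $b$ or a point $x$, we write $\theta_b$ or $\theta_x$ for the total weight of the leaves below it. Set
\begin{equation}\label{eq:sigma}
\sigma_\tree^2=\min_\theta\sum_b v_b\theta_b^2 .
\end{equation}
By \cite[Propositions 2 and 4]{AHR}, this is the variance of the MLE in the Gaussian model with stationary variance $1$, and
\begin{equation}\label{eq:sigmalower}
\max\{e^{-2\alpha T},n^{-1}\}\le\sigma_\tree^2\le1 .
\end{equation}

\begin{example}[Linear estimators fail]
In the stable model, for real weights with sum $1$, the error of $\sum_\ell\theta_\ell Y_\ell$ is distributed as $(\sum_bm_b|\theta_b|^p)^{1/p}\zeta$. At each age there are at most $n$ lineages, and their weights sum to $1$. So the scale of the error is at least $n^{1/p-1}$ if $p>1$, and at least $1$ if $p\le1$. Neither the sample mean nor the Gaussian MLE is $\sqrt n$-consistent on any tree sequence. For $p\le 1$ neither is consistent.
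\end{example}

\subsection{Asymptotic setting}

Let $\pi_s$ be the set of lineages at age $s$, and $n(x)$ the number of leaves below $x$. As in \cite{AHR}, we consider sequences $(\tree_k)$ whose sizes $n_k$ and heights $T_k$ increase to infinity. The \emph{branching number} $\br$ and the \emph{uniform growth} $\unigr$ of such a sequence are defined in \cite{AHR}. We use only the following two consequences of the definitions, in which $C$ does not depend on $k$.
\begin{itemize}
\item If $\Lambda<\br$, each $\tree_k$ carries a unit flow with $\theta_x\le Ce^{-\Lambda(T_k-s)}$ for all $s\le T_k$ and $x\in\pi_s$. This is the max-flow min-cut theorem; see the proof of \cite[Proposition 3]{AHR}.
\item If $\Lambda>\unigr$, then $n(x)\le Ce^{\Lambda s}$ for all $s$ and $x\in\pi_s$.
\end{itemize}
For positive random variables, $X\asymp_pX'$ means that $X/X'$ and $X'/X$ are both bounded in probability.

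\subsection{Statement of results}

Our first result makes no assumption on the shape or the branch lengths of the tree.

\begin{thm}[Comparison with the Gaussian model]\label{thm:all}
Let $\tree$ be any ultrametric tree and let $D=2+\log_2\sigma_\tree^{-2}$. In the stable model,
\[
c\,\sigma_\tree\le R(\tree)\le C\,\sigma_\tree\,(D\log D)^{1/p-1/2},
\]
where $c$ and $C$ do not depend on $\tree$. The upper bound holds for every noise satisfying Assumption~\ref{ass:tail}.
\end{thm}

\begin{cor}[Consistency]\label{cor:consistency}
In the stable model, $\mu$ has a consistent estimator along $(\tree_k)$ if and only if, for every $s>0$, the number of lineages of $\tree_k$ at age $s$ tends to infinity.
\end{cor}

Under the growth conditions of \cite{AHR}, heavy tails cost only a constant factor.

\begin{thm}[Supercritical and subcritical regimes]\label{thm:growth}
In the stable model:
\begin{enumerate}
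\item if $\br>2\alpha$, then $R(\tree_k)=\Theta(e^{-\alpha T_k})$;
\item if $\unigr<2\alpha$, then $R(\tree_k)=\Theta(n_k^{-1/2})$.
\end{enumerate}
The upper bounds hold under Assumption~\ref{ass:tail}.
\end{thm}

\subsection{Special case: the Yule model}

Let $\tree_T$ be a Yule tree of rate $\lambda$, started from one lineage at age $T$. Its number of leaves $n$ is geometric with mean $e^{\lambda T}$, so $n\asymp_pe^{\lambda T}$.

\begin{thm}[Yule model: known tree]\label{thm:yule}
In the stable model, as $T\to\infty$,
\[
R(\tree_T)\asymp_p
\begin{cases}
n^{-1/2}&\text{if }\lambda<2\alpha,\\[2pt]
n^{-1/2}(\log n)^{1/p}(\log\log n)^{1/p-1/2}&\text{if }\lambda=2\alpha,\\[2pt]
n^{-\alpha/\lambda}&\text{if }\lambda>2\alpha.
\end{cases}
\]
The upper bounds hold under Assumption~\ref{ass:tail}.
\end{thm}

The upper bound at $\lambda=2\alpha$ is obtained from Theorem~\ref{thm:all}, and so are the lower bounds at $\lambda\ne2\alpha$. Both sides of Theorem~\ref{thm:all} are therefore sharp up to constants.

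An estimator is \emph{tree-free} if it is a function of the unordered list of tip values. It may depend on $\alpha,p,\lambda$ and $T$. Define $R^{\mathrm{free}}(T)$ like $R$, allowing only tree-free estimators and averaging the probability over $\tree_T$.

\begin{thm}[Yule model: unknown tree]\label{thm:free}
In the stable model, as $T\to\infty$:
\begin{enumerate}
\item if $\lambda<p\alpha$, the sample median has error $O_p(n^{-1/2})$, so $R^{\mathrm{free}}(T)=O(e^{-\lambda T/2})$;
\item if $\lambda\ge p\alpha$, then $e^{\lambda T/2}R^{\mathrm{free}}(T)\to\infty$.
\end{enumerate}
\end{thm}

The following heuristic, which the proofs do not rely on, explains the two thresholds. There are about $ne^{-\lambda s}$ clades of age $s$, each with about $e^{\lambda s}$ tips. Jumps that displace such a clade by an amount of order one occur at rate $e^{-p\alpha s}$. They add about $ne^{(\lambda-p\alpha)s}$ to the variance of a sum of bounded functions of the tips, which points to $\lambda=p\alpha$. If the members of the clade are known, its position can be measured to within $e^{-\lambda s/2}$, and larger displacements can be discounted. These occur at rate $e^{-p(\alpha-\lambda/2)s}$, which is integrable exactly when $\lambda<2\alpha$, whatever the value of $p$.

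\section{Application to the design of comparative studies}
\label{sec:app}

In \cite{AHR}, a comparison of $\lambda$ with $2\alpha$ is proposed for deciding whether more species should be measured. At the level of rates, our results show that this comparison remains the right one for traits that jump. They also add a second comparison.
\begin{enumerate}
\item If $\lambda<p\alpha$, the effective sample size is of order $n$, and the median achieves it.
\item If $p\alpha\le\lambda<2\alpha$, the effective sample size is still of order $n$, but only for a nonlinear method that uses the phylogeny.
\item If $\lambda>2\alpha$, the effective sample size is of order $e^{2\alpha T}$, as for a Gaussian trait.
\end{enumerate}
For Cauchy noise the middle range is $\alpha\le\lambda<2\alpha$. These statements are asymptotic, and our constants are not tuned for use on data. We assume symmetric noise and known $\alpha$, and we do not determine the exact tree-free rate when $\lambda\ge p\alpha$.

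\section{Proofs of results for a known tree}
\label{sec:known}

We construct the estimator in Section~\ref{sec:estimator} and bound the Fisher information in Section~\ref{sec:fisher}. Sections~\ref{sec:general} and~\ref{sec:yule} deduce Theorems~\ref{thm:all}--\ref{thm:yule}, except for the critical lower bound, which is proved in Section~\ref{sec:critical}.

\subsection{The nested clipping estimator}
\label{sec:estimator}

Fix a unit flow $\theta$ and delete the edges that carry no flow. The \emph{level} of $b$ is the integer $j(b)\ge0$ with $2^{-j(b)-1}<\theta_b\le2^{-j(b)}$. An edge is a \emph{gate} if it is the stem, or if its level exceeds that of its parent edge. The gates on a path have distinct levels, and the nearest gate at or above $b$ has level $j(b)$.

\begin{definition}[Nested clipping]
Given $r>0$ and positive numbers $(K_j)_{j\ge0}$, put $c_j=rK_j2^{-j/2}$. For $u\in\R$, define $S_b(u)$ from the leaves upwards. First form $\theta_\ell(Y_\ell-u)$ if $b$ ends in the leaf $\ell$, and otherwise the sum of $S_{b'}(u)$ over the child edges $b'$ of $b$. If $b$ is a gate, project this number onto $[-c_{j(b)},c_{j(b)}]$. The result is $S_b(u)$. The estimator $\hat\mu$ is the midpoint of the zero set of $S_{\mathrm{stem}}$.
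\end{definition}

The function $S_{\mathrm{stem}}$ is continuous and nonincreasing. It is positive for $u<\min Y_\ell$ and negative for $u>\max Y_\ell$. So $\hat\mu$ is well defined, and it can be found by bisection with one pass over the tree per step. Without clipping it would be $\sum\theta_\ell Y_\ell$.

\begin{prop}[Error of $\hat\mu$: Main bound]\label{prop:main}
Suppose that Assumption~\ref{ass:tail} holds and that
\begin{equation}\label{eq:K}
K_j\ge4,\qquad 2^{-1/4}\le \frac{K_{j+1}}{K_j}\le2^{1/4},\qquad
\sum_{\text{gates }g}\theta_g\,e^{-K_{j(g)}^2/144}\le\frac18 .
\end{equation}
There is $C_0=C_0(\alpha,p,A,\delta)$ such that $\P_\mu[|\hat\mu-\mu|>r]\le\delta$ for all $\mu$ when
\[
r=C_0\bigg[\Big(\sum_bv_b\theta_b^2\Big)^{1/2}
+\Big(\sum_bK_{j(b)}^{2-p}\,m_b\,\theta_b^{1+p/2}\Big)^{1/p}\bigg].
\]
\end{prop}

We use two classical inequalities. The first is Freedman's \cite{Freedman}. If a martingale starts at $0$, has increments bounded by $a$, and has conditional variances summing to at most $V$, then its final value $M$ satisfies $\P[|M|\ge t]\le2\exp(-t^2/(2V+2at))$. The second is due to H\'ajek and R\'enyi \cite{HR}. For independent centered $X_i$ and $0<t_1\le t_2\le\cdots$, the probability that $|X_1+\dots+X_k|\ge t_k$ for some $k$ is at most $\sum_i\E X_i^2/t_i^2$.

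\begin{proof}
By equivariance we take $\mu=0$. Let $Z(x)=S_{\mathrm{stem}}(-x)$. We show that $Z(r)$ has a small variance and a mean of at least $r/2$.

\emph{Step 1: truncated energy.} Put $\en_b=\E\min\{\theta_b^2\xi_b^2,c_{j(b)}^2\}$ and $\en=\sum_b\en_b$. Since $\min\{y^2,1\}\le7(1-\frac{\sin y}{y})$, equation \eqref{eq:model} and Assumption~\ref{ass:tail} give, for $a>0$,
\begin{equation}\label{eq:trunc}
\E\min\{\xi_b^2,a^2\}\le7a^3\int_0^{1/a}(1-\E e^{iu\xi_b})\,du\le C(v_b+m_ba^{2-p}).
\end{equation}
Take $a=c_{j(b)}/\theta_b$ and use $c_{j(b)}\le rK_{j(b)}\sqrt{2\theta_b}$. This yields
\[
\en_b\le C\big(v_b\theta_b^2+(rK_{j(b)})^{2-p}m_b\theta_b^{1+p/2}\big).
\]
For $C_0$ large enough we therefore have $\en\le\delta r^2/1000$.

\emph{Step 2: influence of one edge.} Let $g$ be a gate and $b$ an edge at or below $g$. Projections are $1$-Lipschitz, and $\xi_b$ acts on $S_g$ through a gate of level $j(b)$. So replacing $\xi_b$ by $\xi_b'$ changes $S_g$ by at most
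\[
\min\{\theta_b|\xi_b-\xi_b'|,\,2c_{j(b)}\}.
\]
If $\xi'_b$ is an independent copy, this has second moment at most $8\en_b$. Now fix the noise strictly above $g$, and reveal the noise at or below $g$ one edge at a time. The increments $\Delta_b$ of the Doob martingale of $S_g$ satisfy
\begin{equation}\label{eq:increments}
|\Delta_b|\le2c_{j(b)},\qquad\E[\Delta_b^2\mid\text{past}]\le4\en_b .
\end{equation}
In particular $\var\,Z(x)\le4\en$ for every $x$.

\emph{Step 3: the slope.} Fix $x\in[0,r]$. Call a gate $g$ \emph{saturated} if $|S_g(-x)|=c_{j(g)}$. The function $Z$ is piecewise linear, and its right derivative satisfies
\begin{equation}\label{eq:slope}
Z'(x)\ge\sum_\ell\theta_\ell\,\one\{\text{no gate in }[\ell]\text{ is saturated}\}.
\end{equation}
Let $X_g$ be the total noise strictly above $g$, and let $S_g^0$ be the value of $S_g(0)$ when that noise is set to zero. Then $|S_g(-x)-S_g^0|\le\theta_g(x+|X_g|)$, and $\theta_gx\le c_{j(g)}/4$. So saturation implies one of
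\[
\text{(a)}\quad\theta_g|X_g|\ge c_{j(g)}/4,\qquad\qquad\text{(b)}\quad|S_g^0|\ge c_{j(g)}/2 .
\]
We bound the expected weight of the leaves that lie below a gate of each kind.

For (a), note that $a_j=2^jc_j$ is nondecreasing in $j$ and that (a) implies $|X_g|\ge a_{j(g)}/4$. Fix $\ell$ and apply the H\'ajek--R\'enyi inequality to the centered variables $\xi_b\one\{|\xi_b|\le a_{j(b)}\}$, $b\in[\ell]$. Adding the probability that some $|\xi_b|$ exceeds $a_{j(b)}$, we find that (a) occurs somewhere in $[\ell]$ with probability at most
\[
16\sum_{b\in[\ell]}\E\min\{\xi_b^2/a_{j(b)}^2,1\}\le64\sum_{b\in[\ell]}\en_b/c_{j(b)}^2 .
\]
Since $\theta_b/c_{j(b)}^2\le(rK_{j(b)})^{-2}\le(4r)^{-2}$, the expected weight lost through (a) is at most $4\en/r^2$.

For (b), call a gate $g$ \emph{heavy} if the sum of $\en_b$ over the edges at or below $g$ exceeds $r^2\theta_g$. The highest heavy gates have disjoint subtrees, so the leaves below heavy gates have weight at most $\en/r^2$.

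Let $g$ be a gate of level $j$ that is not heavy. The variable $S_g^0$ is a bounded odd function of symmetric variables, so it has mean zero and equals $\sum_b\Delta_b$. Call $b$ \emph{far} from $g$ if $c_{j(b)}\le r2^{-j/2}/K_j$, and \emph{near} otherwise. In units of $r2^{-j/2}$, the far increments are bounded by $2/K_j$ and have total conditional variance at most $4$. By the inequalities of Freedman and Chebyshev,
\[
\P\Big[\Big|\sum_{b\text{ far}}\Delta_b\Big|\ge \frac{c_j}4\Big]\le2e^{-K_j^2/144},
\qquad
\theta_g\,\P\Big[\Big|\sum_{b\text{ near}}\Delta_b\Big|\ge \frac{c_j}4\Big]\le\frac{64}{r^2K_j^2}\sum_{b\text{ near}}\en_b .
\]
If $b$ has level $i$ and is near $g$, then $K_iK_j>2^{(i-j)/2}$. As $K_i\le2^{(i-j)/4}K_j$, this forces $K_j^{-2}<2^{-(i-j)/4}$. The gates at or above $b$ have distinct levels, and $\sum_{d\ge0}2^{-d/4}<7$. So the second bound, summed over $g$, is at most $448\,\en/r^2$.

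Collecting these estimates in \eqref{eq:slope} and using \eqref{eq:K},
\[
\E Z'(x)\ge1-453\,\en/r^2-\tfrac14\ge\tfrac12\qquad(0\le x\le r).
\]

\emph{Step 4: conclusion.} By symmetry $\E Z(0)=0$, so $\E Z(r)\ge r/2$. By Step 2,
\[
\P[\hat\mu\le-r]\le\P[Z(r)\le0]\le16\,\en/r^2\le\delta/2 .
\]
The other tail is symmetric.
\end{proof}

Away from criticality we let $K_j$ grow with the distance from a preferred level.

\begin{cor}[Error of $\hat\mu$: Integral form]\label{cor:integral}
Let $\theta$ be a unit flow, $w\in(0,1]$ and $\eta\in(0,1/2]$. Under Assumption~\ref{ass:tail}, $R(\tree)\le C_\eta(\Phi_2^{1/2}+\Phi_p^{1/p})$, where
\[
\Phi_\nu=\int_0^\infty e^{-\nu\alpha s}\sum_{x\in\pi_s:\,\theta_x>0}\theta_x^{1+\nu/2}\max\Big\{\frac{\theta_x}{w},\frac{w}{\theta_x}\Big\}^{\eta}\,ds .
\]
\end{cor}

\begin{proof}
Take $K_j=K_*2^{\eta|j-j_0|/2}$ with $j_0=\lfloor\log_2(1/w)\rfloor$. The gates of a given level carry total flow at most $1$, so \eqref{eq:K} holds when $K_*$ is large in terms of $\eta$. Moreover $K_{j(b)}^{2-p}\le C_\eta\max\{\theta_b/w,w/\theta_b\}^\eta$. Now apply Proposition~\ref{prop:main}.
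\end{proof}

\subsection{Bounding the Fisher information}
\label{sec:fisher}

All lower bounds concern the stable model. We use these standard facts about $\zeta$ \cite{Zolotarev}. Its density $q$ is positive and smooth, with
\begin{equation}\label{eq:stable}
q(y)\sim c_p|y|^{-1-p}\quad(|y|\to\infty),\qquad |q^{(k)}(y)|\le C(1+|y|)^{-k}q(y)\quad(k=1,2).
\end{equation}
Also, $\zeta$ has the law of $\sqrt{2W}\,G$, where $G$ is standard normal and $W>0$ is independent of $G$ with $\E e^{-zW}=e^{-z^{p/2}}$.

For a random vector $\mathbf Y$ with density $f$, let $f_h(y)=f(y-h\one)$, where $\one$ is the all-ones vector. Dots denote derivatives in $h$ at $0$. Define
\[
\rho=\dot f/f,\qquad I=\int\dot f^2/f,\qquad J=\int\ddot f^2/f .
\]
For a point $x$ of positive age, let $\mathbf Y^x$ be the vector of total noises between $x$ and the leaves below it, and write $I_x,J_x$ accordingly. Write $I(\tree)$ for the information in the full observation \eqref{eq:model}. Each of these vectors has a density that is a mixture of translates of one product of stable densities. So $f$ is positive, smooth and bounded, and $\dot f/f$ and $\ddot f/f$ are bounded by constants depending on the tree. This justifies the differentiations below.

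We need three elementary properties.
\begin{enumerate}
\item[(I1)] Suppose a Markov kernel not depending on $h$ is applied to $\mathbf Y+h\one$. Then $\dot f/f$ and $\ddot f/f$ are replaced by their conditional expectations given the output. Hence $I$ and $J$ do not increase.
\item[(I2)] For the concatenation of two independent vectors, $I=I_1+I_2$ and $J=J_1+J_2+4I_1I_2$.
\item[(I3)] $\frac12|h|\sqrt I-\frac12h^2\sqrt J\le\|\sqrt{f_h}-\sqrt f\|_2\le\frac12|h|\sqrt I$.
\end{enumerate}
Property (I3) is Taylor's formula in $L^2$. The first derivative of $\sqrt{f_h}$ has norm $\sqrt I/2$. Integrating the derivative of $\dot f^3/f^2$ gives $2\E\rho^4=3\E[\rho^2\ddot f/f]$, whence $\E\rho^4\le9J/4$. So the second derivative, $(\ddot f/(2f)-\rho^2/4)\sqrt f$, has norm at most $\sqrt J$.

The total variation distance between $f$ and $f_h$ is at most $|h|\sqrt I/2$. An estimator with radius $r$ forces this distance to be at least $1-2\delta$ when $h>2r$. Therefore
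\begin{equation}\label{eq:lecam}
R(\tree)\ge(1-2\delta)\,I(\tree)^{-1/2}.
\end{equation}

\begin{lemma}[Series law]\label{lem:series}
Let $\mathbf Y$ be one of the vectors above, with information $I$. Let $I'$ be the information of $\mathbf Y+m^{1/p}\zeta\one$, with $\zeta$ independent of $\mathbf Y$. Then $(I')^{-p/2}\ge I^{-p/2}+cm$, where $c$ depends only on $p$.
\end{lemma}

\begin{proof}
The score of $\mathbf Y+\sqrt v\,G\one$ is the conditional expectation of $a\rho(\mathbf Y)+(1-a)G/\sqrt v$, for any $a$. Optimizing over $a$ gives Stam's bound $I/(1+vI)$ on its information. Put $z=2Im^{2/p}$. Revealing $W$ and using (I1),
\[
I'\le I\,\E\frac1{1+zW}=I\int_0^\infty e^{-y-(yz)^{p/2}}dy\le I(1-cz^{p/2})\qquad\text{if }z\le1 .
\]
This proves the claim when $z\le1$. In general, add the noise in sufficiently small independent pieces. The information only decreases along the way, and the inequalities add up.
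\end{proof}

\begin{prop}[Information and effective resistance]\label{prop:info}
For every ultrametric tree, $I(\tree)\le C\sigma_\tree^{-2}$.
\end{prop}

\begin{proof}
By (I2), the information at a branch point is the sum of the informations at the tops of its child edges. Define a unit flow $\theta$ by splitting in these proportions. Then $\theta_x/I_x$ does not change across a branch point. By Lemma~\ref{lem:series}, $(\theta_x/I_x)^{p/2}$ increases by at least $c\,m_b\theta_b^{p/2}$ from the bottom to the top of $b$.

Fix a leaf $\ell$ and let $\theta(s)$ be the flow through its ancestor of age $s$. Summing over $[\ell]$,
\[
\int_0^\infty\big(\theta(s)e^{-2\alpha s}\big)^{p/2}\,p\alpha\,ds=\sum_{b\in[\ell]}m_b\theta_b^{p/2}\le B:=CI(\tree)^{-p/2}.
\]
Since $\theta(s)$ is nondecreasing, the integral over $[s,\infty)$ alone shows that $\theta(s)e^{-2\alpha s}\le B^{2/p}$ for all $s$. Hence
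\[
\sum_{b\in[\ell]}v_b\theta_b=\int_0^\infty\theta(s)e^{-2\alpha s}\,2\alpha\,ds\le\frac2p\,B^{(2/p)(1-p/2)}B\le \frac C{I(\tree)} .
\]
Average over $\ell$ with weights $\theta_\ell$ and use \eqref{eq:sigma}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:growth}}
\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bound follows from \eqref{eq:lecam} and Proposition~\ref{prop:info}.

For the upper bound, write $\sigma=\sigma_\tree$ and start from a minimizer in \eqref{eq:sigma}. At each highest edge with $\theta_b\le\sigma^2$, send all of its flow to a single leaf below it. The new flow, still denoted $\theta$, satisfies $\sum v_b\theta_b^2\le2\sigma^2$, and each path meets at most $D$ levels. Thus $\sum_g\theta_g\le D$, and \eqref{eq:K} holds with $K_j^2=144\log(8D)$ for all $j$.

The edges of level $j$ in $[\ell]$ cover an interval of ages. By subadditivity of $y\mapsto y^{p/2}$, the sum of their $m_b$ is at most the sum of their $v_b$ raised to the power $p/2$. H\"older's inequality over the levels then gives
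\[
\sum_{b\in[\ell]}m_b\theta_b^{p/2}\le D^{1-p/2}\Big(2\sum_{b\in[\ell]}v_b\theta_b\Big)^{p/2}.
\]
Averaging over $\ell$ and using Jensen's inequality, $\sum_bm_b\theta_b^{1+p/2}\le D^{1-p/2}(4\sigma^2)^{p/2}$. Proposition~\ref{prop:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
By \cite[Theorem 1]{AHR}, the condition is equivalent to $\sigma_{\tree_k}\to0$. If it holds, apply Theorem~\ref{thm:all} with $\delta\to0$ slowly. If it fails, $I(\tree_k)$ is bounded along a subsequence by Proposition~\ref{prop:info}. Along that subsequence, the laws under $\mu=0$ and under a small fixed $\mu\ne0$ are within total variation distance $1/2$, which rules out consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The lower bounds follow from Theorem~\ref{thm:all} and \eqref{eq:sigmalower}. For the upper bounds we use Corollary~\ref{cor:integral}, with $\nu\in\{p,2\}$.

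If $2\alpha<\Lambda<\br$, take a flow with $\theta_x\le Ce^{-\Lambda(T_k-s)}$. Let $w=1$, and let $\eta$ be so small that $\Lambda(\nu/2-\eta)>\nu\alpha$ for both values of $\nu$. Then
\[
\Phi_\nu\le C\int_0^\infty e^{-\nu\alpha s}e^{-\Lambda(\nu/2-\eta)(T_k-s)_+}\,ds\le Ce^{-\nu\alpha T_k}.
\]

If $\unigr<\Lambda<2\alpha$, take $\theta_x=n(x)/n_k$. Let $w=1/n_k$, and let $\eta$ be so small that $\Lambda(\nu/2+\eta)<\nu\alpha$. Then
\[
\Phi_\nu=n_k^{-\nu/2}\int_0^\infty e^{-\nu\alpha s}\sum_{x\in\pi_s}\theta_x\,n(x)^{\nu/2+\eta}\,ds\le Cn_k^{-\nu/2}.\qedhere
\]
\end{proof}

\subsection{Proofs for the Yule model}
\label{sec:yule}

For $s\le T$ we have $\E|\pi_s|=e^{\lambda(T-s)}$. Given the tree above age $s$, the subtrees below $\pi_s$ are independent Yule trees of height $s$. Hence, for $\gamma>0$ and all $s\ge0$,
\[
\E\sum_{x\in\pi_s}n(x)^{1+\gamma}\le Ce^{\lambda T}e^{\lambda\gamma\min\{s,T\}} .
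\]
By Markov's inequality and $n\asymp_pe^{\lambda T}$,
\[
\int_0^\infty e^{-\nu\alpha s}\sum_{x\in\pi_s}n(x)^{1+\gamma}\,ds=
\begin{cases}
O_p(n)&\text{if }\lambda\gamma<\nu\alpha,\\
O_p(nT)&\text{if }\lambda\gamma=\nu\alpha,\\
O_p(n^{1+\gamma}e^{-\nu\alpha T})&\text{if }\lambda\gamma>\nu\alpha.
\end{cases}
\]

We apply this to the uniform flow $\theta_x=n(x)/n$, with $\eta$ small. If $\lambda<2\alpha$, take $w=1/n$ and $\gamma=\nu/2+\eta$ to get $\Phi_\nu=O_p(n^{-\nu/2})$. If $\lambda>2\alpha$, take $w=1$ and $\gamma=\nu/2-\eta$ to get $\Phi_\nu=O_p(e^{-\nu\alpha T})$. Corollary~\ref{cor:integral} gives the upper bounds in Theorem~\ref{thm:yule} for $\lambda\neq2\alpha$. Theorem~\ref{thm:all} and \eqref{eq:sigmalower} give the matching lower bounds.

If $\lambda=2\alpha$, take $\nu=2$ and $\gamma=1$ to get $\sigma_{\tree_T}^2=O_p(T/n)$. Also $D=O(T)$ by \eqref{eq:sigmalower}. Theorem~\ref{thm:all} then gives
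\[
R(\tree_T)=O_p\big(n^{-1/2}T^{1/p}(\log T)^{1/p-1/2}\big),
\]
which is the claimed upper bound because $\log n=\lambda T+O_p(1)$.

\subsection{Lower bound at the critical point}
\label{sec:critical}

Lemma~\ref{lem:series} does not detect the iterated logarithm. We need to know that more information is lost when shifts of several standard errors are very unlikely under the data. Define
\[
\diss_x=\int_\R\E\big[(\rho(\mathbf Y^x)-\rho(\mathbf Y^x+h\one))^2\big]\,\frac{dh}{|h|^{1+p}},
\]
where $f$ and $\rho$ are the density and score of $\mathbf Y^x$. Let $\KL_x(H)=\int f\log(f/f_H)$.

\begin{lemma}[Dissipation of information]\label{lem:diss}
For every $H>0$ we have $\diss_x\ge H^{-2-p}\KL_x(H)^2$. If $x(u)$ is the point of age $u$ on a given edge and $0<t<s$ are ages on that edge, then
\[
I_{x(t)}-I_{x(s)}\ge c\int_t^se^{-p\alpha u}\,\diss_{x(u)}\,du .
\]
\end{lemma}

\begin{proof}
Write $\mathbf Y=\mathbf Y^x$. We have $\E\rho(\mathbf Y)=0$ and $\int_{-H}^0\E\rho(\mathbf Y+h\one)\,dh=-\KL_x(H)$. The first claim follows by restricting the integral in $\diss_x$ to $[-H,0]$ and applying the Cauchy--Schwarz inequality.

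Let $q_m$ be the density of $m^{1/p}\zeta$. Let $\rho_m$ and $I_m$ be the score and information of $\mathbf Y+m^{1/p}\zeta\one$. By (I1),
\[
I_x-I_m=\int q_m(h)\,\E\big[(\rho(\mathbf Y)-\rho_m(\mathbf Y+h\one))^2\big]\,dh .
\]
As $m\to0$, $\rho_m\to\rho$ pointwise, and $q_m(h)/m\to c_p|h|^{-1-p}$ by \eqref{eq:stable}. Fatou's lemma gives $\liminf_{m\to0}(I_x-I_m)/m\ge c_p\diss_x$. So the nonincreasing function $u\mapsto I_{x(u)}$ has derivative at most $-c_pp\alpha e^{-p\alpha u}\diss_{x(u)}$ almost everywhere. Its total decrease is at least the integral of minus its derivative.
\end{proof}

Let $x$ be the top point of a Yule tree of height $s$, with no stem. Let $P^s_h$ be the joint law of this tree and of $\mathbf Y^x+h\one$. Write $I(s),J(s),\diss(s)$ for the expectations of $I_x,J_x,\diss_x$ over the tree. Then $I(s)$ is the Fisher information of the family $(P^s_h)_h$. Property (I3) holds for this family, with $I(s)$ and $J(s)$, by the same proof.

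Both $I(s)$ and $J(s)$ are finite for $s\ge1$. Indeed, a tree with $n$ leaves has an interval of ages in $[0,1]$, of length at least $1/n$, that contains no branch point. The noises on the lineages crossing this interval are at most $n$ independent stable variables of scale at least $cn^{-1/p}$. Shifting all of them by $h$ shifts every tip by $h$. By (I1) and (I2), $I_x\le Cn^{1+2/p}$ and $J_x\le Cn^{2+4/p}$, and $n$ has moments of all orders.

\begin{prop}[Information on the critical Yule tree]\label{prop:critical}
Let $\lambda=2\alpha$ and $\beta(s)=s^{-2/p}(\log s)^{1-2/p}$. Then $I(s)\le Ce^{\lambda s}\beta(s)$ for $s\ge2$.
\end{prop}

Adding the stem can only decrease information. So this proposition, Markov's inequality and \eqref{eq:lecam} give the remaining lower bound in Theorem~\ref{thm:yule}.

\begin{proof}
Put $a(s)=e^{-\lambda s}I(s)$. Sum Lemma~\ref{lem:diss} over the part of a Yule tree of height $s$ lying above age $t\ge1$. Using (I2) at branch points and taking expectations,
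\begin{equation}\label{eq:a}
a(t)-a(s)\ge c\int_t^se^{-\lambda(1+p/2)u}\,\diss(u)\,du .
\end{equation}
In particular $a$ is nonincreasing. The quantity $J_x$ does not increase up an edge, and at a branch point it exceeds the sum over the two children by $4I_1I_2$. Branch points of age $u$ have intensity $\lambda e^{\lambda(s-u)}du$ and carry two independent Yule trees. Hence
\begin{equation}\label{eq:J}
J(s)\le e^{\lambda(s-2)}J(2)+4\lambda\int_2^se^{\lambda(s-u)}I(u)^2\,du\qquad(s\ge2).
\end{equation}

We show that $a(k)\le \Gamma\beta(k)$ for all integers $k\ge2$, for a suitable $\Gamma\ge1$. In what follows, the constants and the large integer $k_0$ do not depend on $\Gamma$. Take $\Gamma$ large enough that the bound holds for $k\le k_0$. Suppose that it first fails at $k+1$, and write $a_*=a(k+1)>\Gamma\beta(k+1)$. Then
\begin{equation}\label{eq:smallstep}
a(k)-a_*\le\Gamma(\beta(k)-\beta(k+1))\le Ca_*/k .
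\end{equation}

\emph{Step 1: separation of a single clade.} For $2\le t\le k+1$ we have $a(t)\le C\Gamma\beta(t)$, so \eqref{eq:J} gives $J(t)\le C\Gamma^2e^{2\lambda t}\beta(t)^2$. For $t\in[k/2,k+1]$ we also have $\Gamma\beta(t)\le Ca_*$. On this range, therefore,
\begin{equation}\label{eq:regular}
a_*\le a(t)\le Ca_*,\qquad J(t)\le B\,I(t)^2,
\end{equation}
for a constant $B\ge1$. Put $H_t=(4BI(t))^{-1/2}$. By (I3), $\|\sqrt{P^t_{H_t}}-\sqrt{P^t_0}\|_2^2\ge1/(64B)$. So the Hellinger affinity satisfies
\begin{equation}\label{eq:aff}
\int\sqrt{dP^t_0\,dP^t_{H_t}}\le e^{-\kappa},\qquad\kappa=1/(128B).
\end{equation}

\emph{Step 2: from divergence to loss.} Let $M=1$ or $M=\log k$. For $u\in[k,k+1]$ set $t=u-\lambda^{-1}\log M$, which lies in $[k/2,k+1]$. Suppose that, for the top point $x$ of a Yule tree of any such height $u$,
\begin{equation}\label{eq:KL}
\E\,\KL_x(H_t)\ge cM .
\end{equation}
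We have $I(t)\ge e^{\lambda u}a_*/M$. So Lemma~\ref{lem:diss} and Jensen's inequality give
\[
\diss(u)\ge cM^2I(t)^{1+p/2}\ge cM^{1-p/2}(e^{\lambda u}a_*)^{1+p/2}.
\]
Inserting this in \eqref{eq:a} and comparing with \eqref{eq:smallstep}, we get
\begin{equation}\label{eq:punch}
M^{1-p/2}a_*^{p/2}\le C/k .
\end{equation}

Relative entropy is at least $-2$ times the logarithm of the affinity. Hence \eqref{eq:KL} holds for $M=1$ by \eqref{eq:aff}. From \eqref{eq:punch} and \eqref{eq:regular} we obtain
\begin{equation}\label{eq:apriori}
a(t)^{p/2}\le C/k\qquad(k/2\le t\le k+1).
\end{equation}

\emph{Step 3: the case $M=\log k$.} Condition on the tree between ages $u$ and $t$, and let $N$ be its number of lineages at age $t$. This number is geometric with mean $M$, so $M/2\le N\le2M$ with probability at least $c$. Work on that event.

Let $X_i$ be the noise accumulated between ages $u$ and $t$ on the way to the $i$th lineage. It is stable with scale at most $e^{-\alpha t}$. Under a shift $h$, the $N$ subtrees and their tip values have law $Q_h=\E\bigotimes_iP^t_{h+X_i}$. Squared Hellinger distance is convex, and it is subadditive over products. By (I3), \eqref{eq:stable} and \eqref{eq:apriori},
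\[
\Big\|\sqrt{Q_h}-\sqrt{(P^t_h)^{\otimes N}}\Big\|_2^2\le N\,\E\min\{2,\,\zeta^2e^{-2\alpha t}I(t)/4\}\le CNa(t)^{p/2}\le\frac{C\log k}k .
\]
Together with \eqref{eq:aff}, this bounds the affinity of $Q_0$ and $Q_{H_t}$ by
\[
e^{-\kappa N}+C(k^{-1}\log k)^{1/2}\le k^{-c}
\]
for $k\ge k_0$. The relative entropy of $Q_0$ with respect to $Q_{H_t}$ is thus at least $c\log k$. It equals the conditional expectation of $\KL_x(H_t)$, because the law of the subtrees does not depend on $h$. This proves \eqref{eq:KL} for $M=\log k$.

Now \eqref{eq:punch} gives $a_*\le C\beta(k+1)$. This contradicts $a_*>\Gamma\beta(k+1)$ once $\Gamma\ge C$. The bound for real $s$ follows because $a$ is nonincreasing.
\end{proof}

\section{Convergence rate of tree-free estimators}
\label{sec:free}

\subsection{The sample median}

\begin{proof}[Proof of Theorem~\ref{thm:free}, part 1]
Take $\mu=0$, and let $Z(y)=\sum_\ell(\one\{Y_\ell\le y\}-\P[\zeta\le y])$. Given the tree, each term is centered.

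Consider two tips whose most recent common ancestor has age $s$. Their shared noise $X$ has the law of $e^{-\alpha s}\zeta$, and the covariance of their indicators is $\var\,\P[Y_\ell\le y\mid X]$. For $s\ge1$, this conditional probability is a bounded and $C$-Lipschitz function of $X$. So the covariance is at most $C\,\E\min\{1,X^2\}\le Ce^{-p\alpha s}$. The last bound is trivially valid for $s<1$ as well.

Ordered pairs of distinct tips with common ancestor of age $s$ have intensity $2\lambda e^{\lambda(T-s)}e^{2\lambda s}ds$. Hence, uniformly in $y$,
\[
\E Z(y)^2\le e^{\lambda T}\Big(1+C\int_0^Te^{(\lambda-p\alpha)s}ds\Big)\le Ce^{\lambda T}.
\]
If the median exceeds $y\in(0,1)$, then $Z(y)\le-cny$. Take $y=Me^{-\lambda T/2}$ with $M$ large, and use Chebyshev's inequality and $n\asymp_pe^{\lambda T}$. The lower tail is symmetric.
\end{proof}

\subsection{Symmetric statistics}

The lower bound compares two ways of moving the sample. One moves all tips a little. The other moves, by much more, only the few clades that have made a large jump. The second motion is hard to detect because the sizes of those jumps are unknown. We first show that a symmetric statistic can hardly tell the two motions apart.

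Write $P_x=P^1_x$ for the law of a Yule clade of age $1$ together with its tip values, shifted by $x$.

\begin{lemma}[Moving similar clades]\label{lem:hide}
There is a function $\epsilon(\omega)$, tending to $0$ as $\omega\to0$, with the following property. Let $\clade_i\sim P_{x_i}$, $i\le N$, be independent. Let $F$ be a symmetric function of $(\clade_1,\dots,\clade_N)$ with $|F|\le1$, and put $d_i=\partial\,\E F/\partial x_i$. Partition the indices into groups $B$, within each of which the $x_i$ differ by at most $\omega$. Then $\sum_id_i^2\le I(1)$ and, for all real $w_i$,
\[
\Big|\sum_iw_id_i\Big|\le\Big(\epsilon(\omega)\sum_iw_i^2\Big)^{1/2}+\bigg(I(1)\sum_B\frac1{|B|}\Big(\sum_{i\in B}w_i\Big)^2\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $I(1)<\infty$, dominated convergence over the subtrees shows that $\E F$ is continuously differentiable in $(x_i)$. Let
\[
V_i=\var\,\E[F\mid\clade_i],\qquad V_{ij}=\var\,\E[F\mid\clade_i,\clade_j]-V_i-V_j .
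\]
These are variances of orthogonal terms in the Hoeffding decomposition of $F$ \cite{Hoeffding}. So they are nonnegative and $\sum_iV_i+\sum_{i<j}V_{ij}\le1$. The Cram\'er--Rao inequality gives $d_i^2\le I(1)V_i$, which proves the first claim.

Let $\iota(y)$ be the Fisher information at $z=0$ of the family
\[
z\mapsto\tfrac12\big(P_{y+z}\otimes P_{-z}+P_{-z}\otimes P_{y+z}\big).
\]
We claim that $\iota(y)\to0$ as $y\to0$. Fix the two subtrees. The score is then bounded uniformly in $y$. It tends to $0$ pointwise, because at $y=0$ the derivatives of the two terms cancel. The densities converge in $L^1$, so the information for these subtrees tends to $0$. By convexity, it is also at most the sum of the informations of the two subtrees, which is integrable. The claim follows by dominated convergence. Put $\epsilon(\omega)=\sup_{|y|\le\omega}\iota(y)$.

The function $\E[F\mid\clade_i,\clade_j]$ is symmetric in its two arguments. Its mean and variance are therefore unchanged if the two clades are listed in random order. Moreover, $d_i-d_j$ is the derivative of its mean along $(x_i+z,x_j-z)$. For $i,j$ in the same group, the Cram\'er--Rao inequality and translation invariance give
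\[
(d_i-d_j)^2\le\epsilon(\omega)(V_i+V_j+V_{ij}).
\]
With $\bar d_B$ the average of $d_i$ over $B$, it follows that
\[
\sum_B\sum_{i\in B}(d_i-\bar d_B)^2=\sum_B\frac1{|B|}\sum_{i<j\text{ in }B}(d_i-d_j)^2\le\epsilon(\omega).
\]
Also $\sum_B|B|\bar d_B^2\le I(1)$. Write $d_i=(d_i-\bar d_B)+\bar d_B$ and apply the Cauchy--Schwarz inequality to each part.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}, part 2}

Let $\lambda\ge p\alpha$. We prove that
\begin{equation}\label{eq:goal}
\sup_F\Big|\frac{d}{d\mu}\E_\mu F\Big|=o(e^{\lambda T/2}),
\end{equation}
where $F$ ranges over functions of the unordered tip values with $|F|\le1$. This class is invariant under translation, so it suffices to treat $\mu=0$.

The theorem follows from \eqref{eq:goal}. If a tree-free $\hat\mu$ has radius $r$, take $F=\one\{|\hat\mu|\le r\}$. Its mean changes by at least $1-2\delta$ between $\mu=0$ and $\mu=3r$, so $re^{\lambda T/2}\to\infty$.

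Index the lineages at age $1$ by $i\le N$, and let $x_i$ be the total noise above age $1$ on lineage $i$. Note that $\E N\le e^{\lambda T}$. Given the tree and the noise above age $1$, we are in the setting of Lemma~\ref{lem:hide}. Let $G(x_1,\dots,x_N)$ be the conditional mean of $F$, so that $d_i=\partial_iG$. Since $|\sum_id_i|\le\sqrt{NI(1)}$, we may differentiate under the expectation. For any bounded weights $u_i$,
\begin{equation}\label{eq:split}
\frac{d}{d\mu}\E_\mu F\Big|_{\mu=0}=\E\sum_id_i=\E\sum_iu_id_i+\E\sum_i(1-u_i)d_i .
\end{equation}

\paragraph{The weights}
Fix $h\in(0,1)$, a smooth probability density $\varphi$ supported in $[-h,h]$, and an integer $k\ge2$. Let $T>2k$. For each integer $t\in[k,2k)$, call the age interval $(t,t+1)$ \emph{window $t$}. Let $\xi_{i,t}$ be the noise in window $t$ on the ancestral line of $i$, and let $f_t$ be its density. By \eqref{eq:stable},
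\begin{equation}\label{eq:ft}
f_t\ge ce^{-p\alpha t}\quad\text{on }[-1,1].
\end{equation}
Let $\chi_{i,t}$ indicate that the ancestral line of $i$ has no branch point in window $t$. Set
\[
u_i=\frac{e^{2\lambda}}k\sum_{t=k}^{2k-1}\chi_{i,t}\,\frac{\varphi(\xi_{i,t})}{f_t(\xi_{i,t})},\qquad w_i=1-u_i .
\]
By \eqref{eq:ft}, $|w_i|\le w_*$ for a constant $w_*$ depending on $\varphi$ and $k$ but not on $T$.

\paragraph{The first term in \eqref{eq:split}}
Condition on the tree above age $1$. Let $e$ be a segment without branch points that spans window $t$, and let $\xi_e$ be its noise. Then $\partial G/\partial\xi_e$ is the sum of the $d_i$ below $e$. Integration by parts in $\xi_e$ gives
\[
\E\Big[\frac{\varphi(\xi_e)}{f_t(\xi_e)}\frac{\partial G}{\partial\xi_e}\Big]=-\E\Big[G\,\frac{\varphi'(\xi_e)}{f_t(\xi_e)}\Big].
\]
The variables $\varphi'(\xi_e)/f_t(\xi_e)$, over all $e$ and $t$, are independent and centered. By \eqref{eq:ft}, their variances are at most $C_\varphi e^{p\alpha t}$. On average there are at most $e^{\lambda(T-t)}$ such segments in window $t$. Since $|G|\le1$ and $\lambda\ge p\alpha$,
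\begin{equation}\label{eq:first}
\Big|\E\sum_iu_id_i\Big|^2\le\frac{C_\varphi}{k^2}\sum_{t=k}^{2k-1}e^{\lambda(T-t)}e^{p\alpha t}\le\frac{C_\varphi}{k}\,e^{\lambda T}.
\end{equation}

\paragraph{The second term in \eqref{eq:split}}
Fix $U,\omega>0$, and cut $[-U,U]$ into finitely many intervals $B$ of length at most $\omega$. Let $N_B$ be the number of $i$ with $x_i\in B$, and let $W_B$ be the sum of their $w_i$. We show that $W_B$ is small compared with $N_B$.

Condition on the tree and the noise above age $2k$. Consider a lineage at age $2k$ with total noise $y$. It has on average $e^{\lambda(2k-1)}$ descendants at age $1$. The mean number of them with $\chi_{i,t}=1$ is
\[
e^{\lambda(2k-t-1)}\,e^{-\lambda}\,e^{\lambda(t-1)}=e^{-2\lambda}e^{\lambda(2k-1)} .
\]
Let $g$ be the density of the noise along one line between ages $2k$ and $1$. Let $g_t$ be the same density with window $t$ omitted. The expected contributions of this lineage to $N_B$ and to $W_B$ are, respectively,
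\[
e^{\lambda(2k-1)}\int_Bg(x-y)\,dx
\qquad\text{and}\qquad
e^{\lambda(2k-1)}\,\frac1k\sum_{t=k}^{2k-1}\int_B(g-\varphi*g_t)(x-y)\,dx .
\]
The densities $g$ and $g_t$ are stable. Their scales are bounded below and differ by $O(e^{-p\alpha k})$. By \eqref{eq:stable}, both $q'(y)/q(y)$ and $yq'(y)/q(y)$ are bounded. Hence, everywhere on $\R$,
\[
|g-\varphi*g_t|\le\epsilon_1g,\qquad\epsilon_1=C(h+e^{-p\alpha k}),
\]
where $C$ does not depend on $\varphi$, $h$ or $k$. So the conditional mean of $W_B$ is, in absolute value, at most $\epsilon_1$ times that of $N_B$.

The contributions of distinct lineages at age $2k$ are conditionally independent, with second moments bounded in terms of $\varphi$ and $k$. Therefore
\[
|W_B|\le\epsilon_1N_B+\Delta_B,\qquad\text{where }\Delta_B\ge0\text{ and }\E\Delta_B\le C_{\varphi,k}\,e^{\lambda T/2}.
\]
Also $|W_B|\le w_*N_B$. Treating the cases $\Delta_B\le\epsilon_1N_B$ and $\Delta_B>\epsilon_1N_B$ separately, we get, when $N_B>0$,
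\[
W_B^2/N_B\le4\epsilon_1^2N_B+2w_*\Delta_B .
\]

Apply Lemma~\ref{lem:hide} with one group for each occupied interval $B$, and a singleton for each $i$ with $|x_i|>U$. The mean number of such singletons is at most $e^{\lambda T}\P[|\zeta|>U]$. Taking expectations and combining with \eqref{eq:split} and \eqref{eq:first},
\[
\limsup_{T\to\infty}\,e^{-\lambda T/2}\sup_F\Big|\frac d{d\mu}\E_\mu F\Big|
\le\sqrt{\frac{C_\varphi}k}+w_*\sqrt{\epsilon(\omega)}+\sqrt{I(1)\big(4\epsilon_1^2+w_*^2\,\P[|\zeta|>U]\big)} .
\]
Let $U\to\infty$ and $\omega\to0$, then $k\to\infty$, and finally $h\to0$. The right side tends to $0$, which proves \eqref{eq:goal}. \qed

\end{document}
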